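\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\def\T{{\mathrm{\scriptscriptstyle T}}}
\def\HB{{\mathrm{\scriptscriptstyle HB}}}
\def\PHB{{\mathrm{\scriptscriptstyle PHB}}}
\def\cS{\mathcal{S}}

\title{Sharp Thresholds for Borrowing of Information in Hierarchical Bayesian Models with Arbitrarily Correlated Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when a shared location hyperparameter lowers the integrated risk of a hierarchical Bayes estimator of $d$ normal means, each observed $n$ times. Ghosh, Bhattacharya and Pati showed that, for compound symmetric Gaussian effects, it does so exactly when the common correlation exceeds a threshold. We treat all covariance matrices. For every $d\ge5$ and $n\ge1$ we determine the exact range of average correlations on which the deeper model always wins, and the exact range on which it always loses. We also show that the risk difference increases strictly as any covariance matrix is moved toward perfect correlation. With the average variance normalized to one, an average correlation of $(K-1)(1+1/n)/(d-2)$ always suffices, where $K\approx4.716$ is defined through the Mills ratio and is best possible. The same constant is optimal for general nested linear hierarchies, and both sufficient conditions hold for all log-concave effects with $52$ in place of $K$. We also locate the compound symmetric threshold to within $O(d^{-2})$, correcting an upper bound stated for it earlier.
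\end{abstract}

\section{Introduction}

A hierarchical model lets related groups inform one another through hyperparameters that they have in common. The normal means problem is the basic example. There the estimator of \citet{JS} pools the groups to learn a scale, and the modification of \citet{Lindley} pools them to learn a location as well. Both are empirical Bayes rules, and the second comes from a prior with one more level; see \citet{EM1} and the review by \citet{ML}. The additional level costs a degree of freedom, and neither rule has uniformly smaller frequentist risk.

A comparison becomes possible once the risk is averaged over a distribution of the effects. \citet{EM1,EM2} used such averages to assess the James--Stein rule and to ask whether related problems should be combined. \citet{MBG} use them to study minimaxity under unequal variances, and \citet{FG} to calibrate pooling in quasi-Bayesian hierarchical models. \citet{George} avoids choosing a shrinkage target by combining several. The work closest to ours is \citet{GBP}, who compare the two rules above when the true effects are Gaussian and correlated. Their main theorem concerns a common correlation $\rho$. It states that the risk difference increases on $0<\rho<1$ and changes sign at a single point $\rho^*$, and it gives bounds for that point. Their second theorem perturbs the top eigenvalue, which yields a multiple of another compound symmetric matrix. They also derive the two risks for a general covariance matrix, but leave the sign of the difference undetermined. We know of no later work that determines it.

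In this article we remove the assumption of compound symmetry. Suppose that only the average variance and the average correlation of the effects are given. We identify the most and the least favorable covariance matrices for the deeper model, and obtain two exact thresholds $\rho_-<\rho^*<\rho_+$. Below $\rho_-$ the nested model is always better, above $\rho_+$ the deeper model is always better, and between them both outcomes occur. The monotonicity of the risk difference also extends to every starting covariance matrix.

These results show that an average correlation of order $1/d$ is enough to justify the additional level, whatever the pattern of dependence. For large $d$ and $n$, not knowing the pattern raises the required correlation by a factor of about $3.716$. It does not raise it at all if the covariance matrix has equal row sums. The order $1/d$ remains correct for log-concave effects, whereas no condition on the covariance matrix is sufficient for unrestricted distributions.

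Section 2 sets up the models and the risk. Section 3 states the results, Section 4 gives some numerical values, and Section 5 discusses what remains open. The Appendix outlines the arguments and then proves them in full.

\section{Nested Hierarchies in the Normal-means Model}

We observe $Y_{ij}\mid\mu\sim N(\mu_j,1)$ independently, for $i=1,\dots,n$ and $j=1,\dots,d$. Let $\bar Y\in\mathbb R^d$ be the vector of group means and put $X=\sqrt n\,\bar Y$. Given a linear subspace $L\subset\mathbb R^d$ of codimension $p\ge3$, consider the prior
\[
\mu\mid\eta,\tau^2\sim N_d(\eta,\tau^2I_d),\qquad \eta\ \text{flat on }L .
\]
If $P$ is the orthogonal projection onto $L^\perp$, the posterior mean is $\bar Y-P\bar Y/(1+n\tau^2)$. Unbiased estimation of $1/(1+n\tau^2)$ gives the empirical Bayes rule
\[
\hat\mu_L=\bar Y-\frac{p-2}{\|PX\|^2}\,P\bar Y .
\]
Following \citet{GBP}, we call the rule with $L=\{0\}$ the partial-hierarchical Bayes estimator $\hat\mu_\PHB$. The rule with $L$ spanned by $1_d=(1,\dots,1)^\T$ is the hierarchical Bayes estimator $\hat\mu_\HB$.

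The true effects are drawn from a distribution $G_0$, which need not agree with either prior. The integrated risk is $R(\hat\mu,G_0)=E\|\hat\mu-\mu\|^2$, where $E$ averages over both $\mu$ and the data. The classical risk formula \citep{JS,Stein} gives
\begin{equation}\label{stein}
R(\hat\mu_L,G_0)=\frac dn-\frac{(p-2)^2}{n}\,E\|PX\|^{-2}.
\end{equation}
Here $E\|PX\|^{-2}\le1/(p-2)$, because a noncentral chi-squared variable is stochastically larger than a central one. For $G_0=N_d(0,\Sigma)$ write
\[
H(\Sigma)=R(\hat\mu_\PHB,G_0)-R(\hat\mu_\HB,G_0),
\]
so that the deeper model is better when $H(\Sigma)>0$.

These formulas make sense for all real $n>0$, and $nH(\Sigma)$ depends only on $n\Sigma$. An average variance $\sigma^2$ can therefore be absorbed by replacing $n$ with $n\sigma^2$. Accordingly, let $\cS$ be the set of positive semidefinite $d\times d$ matrices with trace $d$. It contains all correlation matrices. We call
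\[
\bar\rho(\Sigma)=\frac1{d(d-1)}\sum_{i\ne j}\Sigma_{ij}\in\Big[-\frac1{d-1},1\Big]
\]
the average correlation of $\Sigma\in\cS$, and put $\cS_\rho=\{\Sigma\in\cS:\bar\rho(\Sigma)=\rho\}$. With $J=1_d1_d^\T$, the compound symmetric member of $\cS_\rho$ is $\Sigma_d(\rho)=(1-\rho)I_d+\rho J$. The only member of $\cS_1$ is $J$.

\section{Integrated Risk Comparisons}

Proposition \ref{P1} locates the compound symmetric threshold, and Proposition \ref{P2} expresses $H$ in a form suited to general $\Sigma$. Our main result is Theorem \ref{T1}. Proposition \ref{P3} is a moment inequality that leads to the explicit bound in Theorem \ref{T2} and to the extensions in Theorem \ref{T3}. Whenever $\hat\mu_\HB$ and $\hat\mu_\PHB$ are compared, we assume $d\ge5$.

\begin{proposition}\label{P1}
Let $T\sim\mathrm{Beta}(1/2,(d-1)/2)$, and let $c_d$ be the positive solution of $E(1+cT)^{-1}=(d-3)/(d-2)$. Then $c_d<d$, and $H(\Sigma_d(\rho))$ has the sign of $\rho-\rho^*$, where
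\begin{equation}\label{rhostar}
\rho^*=\Big(1+\frac1n\Big)\frac{c_d}{d+c_d},\qquad
\frac{1+1/n}{d-2}<\rho^*<\frac{1+1/n}{d-4}.
\end{equation}
Moreover $\rho^*<1$ if and only if $nd>c_d$, which holds for all $n\ge1$.
\end{proposition}

The existence of a single crossing is due to \citet[Theorem 1]{GBP}. They place it in an interval $(\rho_L,\rho_U)$, where $\rho_L$ is of order $d^{-2}$. With $\alpha_d=(d-3)^2/(d-2)^2$, their upper endpoint is
\[
\rho_U=\frac{1-\alpha_d}{1+(d-1)\alpha_d}\Big(1+\frac{d}{I_*^{-2}-1}\Big),\qquad
I_*=\frac{d-2}2\int_0^1\frac{u^{d/2-2}\,du}{\sqrt{1+nd(1-u)}} .
\]
This endpoint is not a valid upper bound. For $d=6$ and $n=4$ one finds $I_*=11/27$ and $\rho_U=(7/61)(667/304)<0.26$, while \eqref{rhostar} gives $\rho^*>5/16$. The step that fails is the claimed monotonicity of the mean value point $u_0(\rho)$ in their proof. Our arguments do not rely on their theorems.

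For a general matrix, put $e_0=1_d/\sqrt d$. Given $\Sigma\in\cS_\rho$, complete $e_0$ to an orthonormal basis in which
\begin{equation}\label{block}
n\Sigma=\begin{pmatrix}A&b^\T\\ b&\mathrm{diag}(\ell_1,\dots,\ell_{d-1})\end{pmatrix}.
\end{equation}
The quantities $A$ and $B=\sum_i\ell_i$ depend on $\Sigma$ only through $\rho$:
\begin{equation}\label{AB}
A=n\{1+(d-1)\rho\},\qquad B=n(d-1)(1-\rho),\qquad A+B=nd .
\end{equation}
For $0<s<1$ define
\begin{gather*}
w_\ell(s)=(1-s)^{(d-5)/2}\prod_{i=1}^{d-1}(1+\ell_is)^{-1/2},\\
q(s)=1+As-\sum_{i=1}^{d-1}\frac{b_i^2s^2}{1+\ell_is},\qquad
g(s)=\Big\{\frac{1-s}{q(s)}\Big\}^{1/2}.
\end{gather*}

\begin{proposition}\label{P2}
For every $\Sigma\in\cS$,
\begin{equation}\label{rep}
H(\Sigma)=\frac{(d-2)^2}{2n}\int_0^1w_\ell(s)\{\alpha_d-g(s)\}\,ds .
\end{equation}
Furthermore $q'(s)\le A$, and
\begin{equation}\label{qbounds}
1+\frac{As}{1+s\max_i\ell_i}\le q(s)\le1+As .
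\end{equation}
\end{proposition}

Formula \eqref{rep} is Proposition 2 of \citet{GBP} in different coordinates. Its advantage is that $w_\ell$ involves only the contrasts between groups, while their dependence on the grand mean enters only through $q$.

We now define the matrices that turn out to be extremal. Fix a unit vector $e_1\perp e_0$. For $0\le\theta\le1$, with $A$ and $B$ as in \eqref{AB}, let $\zeta=\sqrt A\,e_0+\sqrt{\theta B}\,e_1$ and
\begin{align*}
n\Sigma^-(\rho)&=A\,e_0e_0^\T+B\,e_1e_1^\T,\\
n\Sigma^+(\rho,\theta)&=\zeta\zeta^\T+\frac{(1-\theta)B}{d-2}\,(I_d-e_0e_0^\T-e_1e_1^\T).
\end{align*}
Both $\Sigma^-(\rho)$ and $\Sigma^+(\rho,\theta)$ belong to $\cS_\rho$. For them the ingredients of \eqref{rep} are
\begin{equation}\label{extremal}
\begin{aligned}
\Sigma^-:&\quad \ell=(B,0,\dots,0),&& q(s)=1+As;\\
\Sigma^+:&\quad \ell=\Big(\theta B,\tfrac{(1-\theta)B}{d-2},\dots,\tfrac{(1-\theta)B}{d-2}\Big),&& q(s)=1+\frac{As}{1+\theta Bs}.
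\end{aligned}
\end{equation}
Define $\rho_-$, $\rho(\theta)$ and $\rho_+$ by
\begin{equation}\label{thresholds}
H(\Sigma^-(\rho_-))=0,\qquad H(\Sigma^+(\rho(\theta),\theta))=0,\qquad \rho_+=\max_{0\le\theta\le1}\rho(\theta).
\end{equation}
By \eqref{rep} and \eqref{extremal}, each equation involves one explicit univariate integral.

\begin{theorem}\label{T1}
Let $d\ge5$ and $n\ge1$. The roots in \eqref{thresholds} exist and are unique, the maximum is attained, and
\[
-\frac1{d-1}<\rho_-<\rho^*<\rho_+<1 .
\]
\begin{enumerate}
\item[(a)] For every $\Sigma\in\cS$ other than $J$, the function $\epsilon\mapsto H((1-\epsilon)\Sigma+\epsilon J)$ is strictly increasing on $[0,1]$ and positive at $\epsilon=1$.
\item[(b)] For $-1/(d-1)\le\rho\le1$,
\begin{align*}
H(\Sigma)<0\ \text{ for all }\Sigma\in\cS_\rho&\iff\rho<\rho_-,\\
H(\Sigma)>0\ \text{ for all }\Sigma\in\cS_\rho&\iff\rho>\rho_+ .
\end{align*}
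If $\rho_-<\rho<\rho_+$, both signs occur among the positive definite members of $\cS_\rho$.
\item[(c)] If $\Sigma\in\cS_\rho$ has equal row sums and $\rho\ge\rho^*$, then $H(\Sigma)\ge H(\Sigma_d(\rho))\ge0$. The first inequality is strict unless $\Sigma=\Sigma_d(\rho)$.
\end{enumerate}
\end{theorem}

Part (a) says that transferring variance to a component shared by all groups always favors the deeper model. The choice $\Sigma=I_d$ gives the monotonicity asserted by \citet{GBP}. Part (b) extracts all the information about the sign of $H$ that the average correlation contains. Part (c) shows that compound symmetry is the least favorable case among matrices with equal row sums, such as circulant matrices and those of balanced nested or crossed designs. Since $\rho^*<\rho_+$, it is not least favorable in general.

The proof uses $n\ge1$ only through $nd>c_d$, and the monotonicity in (a) holds for all $n>0$. Every scale of the effects is thus covered. If the average variance $\sigma^2$ satisfies $n\sigma^2d>c_d$, the theorem applies with $n\sigma^2$ in place of $n$. Otherwise Proposition \ref{P1} and monotonicity show that the deeper model never wins.

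To describe the size of the thresholds, let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and define
\begin{equation}\label{constants}
\begin{gathered}
D(x)=1+x^2-\frac{x\varphi(x)}{1-\Phi(x)},\qquad K=\sup_{x>0}\frac4{(1+x^2)D(x)},\\
\gamma_-(n)=\frac{2+D(n^{-1/2})}{n\{2-D(n^{-1/2})\}}-1,\\
\gamma_+(n)=\sup_{x\ge n^{-1/2}}\frac1{nD(x)}\Big\{\frac{4(n+1)}{1+x^2}-\frac{2-D(x)}{x^2}\Big\}-1 .
\end{gathered}
\end{equation}
Lemma \ref{L2} in the Appendix shows that $0<D(x)<1$ for $x>0$ and that $4\le K<4.76$.

\begin{proposition}\label{P3}
Let $V$ be a random vector and $P$ an orthogonal projection with $E\|PV\|^{-2}<\infty$. Then
\[
\frac{E\|V\|^{-2}}{E\|PV\|^{-2}}\le\Big(\frac{E\|PV\|^2}{E\|V\|^2}\Big)^{2/k}
\]
holds with $k=K$ if $V$ is centered Gaussian, and with $k=52$ if $V$ has a log-concave density.
\end{proposition}

The exponent does not depend on the dimension, and there is no multiplicative constant. The second feature is needed because the left side must be compared with $\alpha_d$, which tends to one.

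\begin{theorem}\label{T2}
Let $n\ge1$.
\begin{enumerate}
\item[(a)] For every $d\ge5$,
\[
\rho_+<\Big(1+\frac1n\Big)\frac{K-1}{d-2}<\Big(1+\frac1n\Big)\frac{3.76}{d-2}.
\]
\item[(b)] As $d\to\infty$ with $n$ fixed, $d\rho_-\to\gamma_-(n)$ and $d\rho_+\to\gamma_+(n)$. Moreover $\gamma_+(n)\to K-1$ as $n\to\infty$, so the constant $K-1$ in (a) cannot be lowered.
\item[(c)] If $-1<\gamma<\gamma_+(n)$, there are correlation matrices $\Sigma^{(d)}$ such that $d\,\bar\rho(\Sigma^{(d)})\to\gamma$ and $H(\Sigma^{(d)})<0$ for all large $d$.
\end{enumerate}
\end{theorem}

By (c), requiring every variance to equal one does not lower the limiting upper threshold. The matrices used there describe two negatively correlated clusters of slightly unequal size. At the other end, $D<1$ gives $\gamma_-(n)<0$ for $n\ge3$. The deeper model can therefore win even when the average correlation is negative.

The last theorem allows any two nested linear hierarchies, for example a common mean against cluster means, or against a regression on group-level covariates. It also allows log-concave $G_0$, meaning that $G_0$ has a log-concave density on some affine subspace. This class includes Gaussian laws with arbitrary mean and point masses.

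\begin{theorem}\label{T3}
Let $L_0\subset L_1$ have codimensions $p_0>p_1\ge3$, and let $P_0,P_1$ be the projections onto their orthogonal complements. Consider the condition
\begin{equation}\label{criterion}
\frac{p_1+nE\|P_1\mu\|^2}{p_0+nE\|P_0\mu\|^2}<\Big(\frac{p_1-2}{p_0-2}\Big)^{k}.
\end{equation}
\begin{enumerate}
\item[(a)] If $G_0$ is centered Gaussian, then \eqref{criterion} with $k=K$ implies $R(\hat\mu_{L_1},G_0)<R(\hat\mu_{L_0},G_0)$. No smaller absolute constant $k$ has this property.
\item[(b)] If $G_0$ is log-concave, the same implication holds with $k=52$. In particular, if $E\mu\mu^\T\in\cS_\rho$ with $\rho\ge51(1+1/n)/(d-2)$, then $R(\hat\mu_\HB,G_0)<R(\hat\mu_\PHB,G_0)$.
\item[(c)] For every $\Sigma\in\cS$ there is a centered distribution $G_0$ with covariance $\Sigma$ for which $R(\hat\mu_\HB,G_0)>R(\hat\mu_\PHB,G_0)$.
\end{enumerate}
\end{theorem}

The order $1/d$ in (b) is optimal by Proposition \ref{P1}. Part (c) shows that some restriction on the shape of $G_0$ is necessary.

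\section{Numerical Illustration}

The rounded values in Table \ref{tab} come from evaluating \eqref{constants} on a grid, and no proof depends on them. The supremum defining $K$ occurs near $x=0.45$ and is about $4.716$.

\begin{table}[ht]
\centering
\begin{tabular}{c|ccc}
$n$&$\lim d\rho_-$&$\lim d\rho^*$&$\lim d\rho_+$\\ \hline
$1$&$0.62$&$2.00$&$4.26$\\
$4$&$-0.49$&$1.25$&$3.54$\\
$25$&$-0.90$&$1.04$&$3.61$\\
$n\to\infty$&$-1.00$&$1.00$&$3.72$
\end{tabular}
\caption{Limits of the three rescaled thresholds as $d\to\infty$.}\label{tab}
\end{table}

For a finite example take $d=100$ and $n=20$. Proposition \ref{P1} gives $0.0107<\rho^*<0.0110$. An average correlation of $0.011$ thus makes the deeper model better for every matrix in $\cS$ with equal row sums. By Theorem \ref{T2}(a), an average correlation of $0.041$ does so for every matrix in $\cS$.

\section{Discussion}

For Gaussian effects of a given average variance, the average correlation decides whether a shared location is worth estimating, except in a window whose width is of order $1/d$. Theorem \ref{T1} gives the endpoints of this window exactly. Inside it the structure of the covariance matters. Unequal variances among the contrasts favor the deeper model when the contrasts are independent of the grand mean, while dependence between the two favors the nested model.

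Two questions remain. The best exponent for log-concave effects lies between $K$ and $52$, and we have not determined it. Also, our results concern untruncated empirical Bayes rules with known and equal sampling variances. Positive-part and fully Bayes rules have risks that are not of the form \eqref{stein}, and would need a separate analysis.

\appendix
\section*{Appendix}

\subsection*{Sketch of the proof of Theorem \ref{T1}}
\begin{enumerate}
\item The integrand of \eqref{rep} increases pointwise as $\Sigma$ moves toward $J$. This gives (a).
\item The sign of $H$ is decided by the mean of $g$ under the weight $w_\ell$. The bounds \eqref{qbounds} place $g$ between two explicit decreasing functions.
\item Equalizing the $\ell_i$ changes $w_\ell$ by a monotone factor. This reduces the comparison over $\cS_\rho$ to the matrices $\Sigma^\pm$, for which the mean is monotone in $\rho$.
\end{enumerate}

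\subsection*{Sketch of the proofs of Theorems \ref{T2} and \ref{T3}}
\begin{enumerate}
\item We interpolate between $\|PV\|^2$ and $\|V\|^2$ and bound the logarithmic derivative of the inverse moment. In the Gaussian case this is a comparison with a single large eigenvalue. In the log-concave case localization reduces it to an inequality on an interval.
\item Integration gives Proposition \ref{P3}, and with it the sufficient conditions.
\item Rescaling $s=y/d$ in \eqref{rep} gives the limits, which prove sharpness.
\end{enumerate}

\subsection*{Auxiliary lemmas}

Several tools below are standard: writing inverse moments as integrals of Laplace transforms \citep{Cressie}, comparing such transforms through their ratio \citep{SW}, and pairwise equalization of weights, as in the majorization theory of gamma sums \citep{BDHP}. For a positive integrable function $w$ on an interval, write $\langle f\rangle_w=\int fw/\int w$. We abbreviate $\langle f\rangle_{w_\ell}$ to $\langle f\rangle_\ell$.

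\begin{lemma}\label{L1}
(i) If $\tilde w/w$ is nondecreasing and $f$ is bounded and nonincreasing, then $\langle f\rangle_{\tilde w}\le\langle f\rangle_w$. The inequality is strict if both functions are strictly monotone.

(ii) Let $f$ be bounded and strictly decreasing on $(0,1)$. Then $\langle f\rangle_\ell$ is nondecreasing in each $\ell_i\ge0$. It increases strictly when a group of coordinates, not all equal, are replaced by their average. If $\ell$ has at least two positive coordinates, it decreases strictly when $\ell$ is replaced by $(\sum_i\ell_i,0,\dots,0)$.
\end{lemma}

\begin{proof}
With $m=\tilde w/w$, part (i) follows on expanding
\[
\iint\{f(s)-f(t)\}\{m(s)-m(t)\}w(s)w(t)\,ds\,dt\le0 .
\]
If $\ell'$ is obtained by increasing one coordinate of $\ell$, then $w_\ell/w_{\ell'}$ is increasing, so $\langle f\rangle_\ell\le\langle f\rangle_{\ell'}$. Next let $\ell'$ be obtained by replacing two coordinates with sum $u$ and product $p$ by two with sum $u$ and product $p'>p$. Then
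\[
\Big\{\frac{w_\ell(s)}{w_{\ell'}(s)}\Big\}^2=\frac{1+us+p's^2}{1+us+ps^2}=1+\frac{p'-p}{s^{-2}+us^{-1}+p}
\]
is strictly increasing, so $\langle f\rangle_\ell<\langle f\rangle_{\ell'}$. Finitely many such moves equalize a group: at each step, take one coordinate above the average and one below, and move them together until one reaches the average. Finitely many reverse moves merge all coordinates into one.
\end{proof}

\begin{lemma}\label{L2}
For $v>0$ and $\lambda\ge0$, let $U=U_{v,\lambda}$ have density proportional to $\exp(-vy/2)(1+\lambda y)^{-1/2}$ on $y>0$. If $\lambda>0$ and $x=\sqrt{v/\lambda}$, then
\[
EU=\frac{2-D(x)}v,\qquad E\frac U{1+\lambda U}=\frac{D(x)}\lambda .
\]
Also $0<D(x)<1$ for $x>0$, and $4\le K\le8\pi/(2\pi-1)<4.76$.
\end{lemma}

\begin{proof}
Let $N$ be a standard normal variable conditioned to exceed $x$, and put $h=EN=\varphi(x)/\{1-\Phi(x)\}$. A change of variables shows that we may take $vU=N^2-x^2$, so that $1+\lambda U=N^2/x^2$. Integration by parts gives $EN^2=1+xh$ and $EN^{-2}=h/x-1$. The two identities follow. The second shows that $D>0$, and $h>x$ shows that $D<1$.

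Since $D(0)=1$, we have $K\ge4$. The inequality of \citet{Boyd}, reproduced in \citet[Section 3.3]{GU}, states that for $x>0$
\[
\frac{1-\Phi(x)}{\varphi(x)}>\frac{\pi}{(\pi-1)x+\sqrt{x^2+2\pi}} .
\]
Hence $D(x)>u$, where
\[
u=1-\frac{x(\sqrt{x^2+2\pi}-x)}\pi=\frac{(\sqrt{x^2+2\pi}-x)^2}{2\pi}.
\]
These two expressions give $x^2u=\pi(1-u)^2/2$. Therefore
\[
(1+x^2)D(x)>u+\frac\pi2(1-u)^2\ge1-\frac1{2\pi}.\qedhere
\]
\end{proof}

\begin{lemma}\label{L3}
Let a scalar $Z$ and a vector $W$ be linear functions of $V$, with $E\|W\|^{-2}<\infty$. Then
\[
EZ^2\;E\|W\|^{-2}\le\frac k2\;E\frac{Z^2}{\|W\|^4}\;E\|W\|^2
\]
holds with $k=K$ if $V$ is centered Gaussian, and with $k=52$ if $V$ has a log-concave density.
\end{lemma}

\begin{proof}
\emph{The Gaussian case.} Scale $W$ so that $E\|W\|^2=1$. For suitable independent standard normal $\xi_i$ we have $\|W\|^2=\sum\lambda_i\xi_i^2$ and $Z=\sum z_i\xi_i$, where $\lambda_1\ge\lambda_2\ge\dots\ge0$ and $\sum\lambda_i=1$. Put $\lambda=\lambda_1$. Finiteness of the inverse moment forces $\lambda<1$. Let
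\[
M(t)=E\exp(-t\|W\|^2/2)=\prod_i(1+\lambda_it)^{-1/2}.
\]
Then $E\|W\|^{-2}=\frac12\int_0^\infty M(t)\,dt$, and
\[
E\frac{Z^2}{\|W\|^4}=\frac14\int_0^\infty tM(t)\sum_i\frac{z_i^2}{1+\lambda_it}\,dt
\ge\frac{EZ^2}4\int_0^\infty\frac{tM(t)}{1+\lambda t}\,dt .
\]
The ratio of $M(t)$ to $\exp\{-(1-\lambda)t/2\}(1+\lambda t)^{-1/2}$ is $\prod_{i\ge2}\{\exp(\lambda_it)/(1+\lambda_it)\}^{1/2}$, which is increasing. Apply Lemma \ref{L1}(i) to $f(t)=-t/(1+\lambda t)$, and then Lemma \ref{L2} with $v=1-\lambda$ and $x^2=(1-\lambda)/\lambda$. This gives
\[
\Big\langle\frac t{1+\lambda t}\Big\rangle_M\ge\frac{D(x)}\lambda=(1+x^2)D(x)\ge\frac4K,
\]
which proves the claim.

\emph{The log-concave case.} We use the localization theorem of \citet[Theorem 2.7]{KLS} in the following form. Let $f_1,\dots,f_4$ be nonnegative continuous functions on a Euclidean space. Suppose that $\int f_1\int f_2\le\int f_3\int f_4$ whenever the integrals are taken along a segment, parametrized affinely by $t$, with a weight $\exp(\beta t)$, $\beta\in\mathbb R$. Then the same inequality holds for integrals against any compactly supported log-concave function.

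Fix $\delta>0$, put $Q=\delta+\|W\|^2$, and take
\[
f_1=Z^2,\qquad f_2=1/Q,\qquad f_3=26\,Z^2/Q^2,\qquad f_4=Q .
\]
It is enough to check the hypothesis on segments. Monotone convergence then removes the restriction to compact support, and letting $\delta\downarrow0$ proves the lemma.

On a segment, $Z$ is affine and $Q$ is a convex polynomial of degree at most two that is positive on the whole line. Write each product of integrals as a double integral in $(t,t')$. The weight $\exp\{\beta(t+t')\}$ is constant when the midpoint $(t+t')/2$ is fixed. Taking this midpoint as the origin, it suffices to prove that for all $a>0$
\begin{equation}\label{interval}
\int_{-a}^a\frac{Z(-x)^2}{Q(x)}\,dx\le26\int_{-a}^a\frac{Z(x)^2Q(-x)}{Q(x)^2}\,dx .
\end{equation}
This is clear if $Q$ is constant. Otherwise $Q$ is a positive multiple of $(x-x_0)^2+y_0^2$ with $y_0>0$. Reflecting if necessary, assume $x_0\ge0$. Then
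\begin{equation}\label{Qorder}
Q(-x)\ge\max\{Q(x),Q(0)\}\qquad(x\ge0).
\end{equation}
Write
\[
|f|_*^2=\int_0^a\frac{f(x)^2}{Q(x)}\,dx,\qquad \Gamma=\int_0^a\frac{Z(x)^2Q(-x)}{Q(x)^2}\,dx .
\]
By \eqref{Qorder}, $|Z|_*^2\le\Gamma$.

We next bound $Z(0)$. The substitution $x=x_0+y_0\tan\omega$ turns $dx/Q$ into a multiple of $d\omega$. After a shift of $\omega$, the interval $[0,a]$ becomes $[-\omega_0,\omega_0]$ with $\omega_0<\pi/2$, and $\psi=Z/\sqrt Q$ takes the form $c_1\cos\omega+c_2\sin\omega$. On this interval $\cos\omega\ge\cos\omega_0$ and $|\sin\omega|\ge|\omega|\sin\omega_0/\omega_0$. The cross term in $\psi^2$ averages to zero, so the average of $\psi^2$ is at least
\[
c_1^2\cos^2\omega_0+\tfrac13c_2^2\sin^2\omega_0\ge\tfrac14(c_1\cos\omega_0-c_2\sin\omega_0)^2=\frac{Z(0)^2}{4Q(0)},
\]
by the Cauchy--Schwarz inequality. Together with \eqref{Qorder}, this gives
\[
Z(0)^2\,|1|_*^2\le4Q(0)\int_0^a\frac{Z^2}{Q^2}\,dx\le4\Gamma .
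\]
Finally, $Z(-x)=2Z(0)-Z(x)$. The left side of \eqref{interval} therefore equals
\[
\int_0^a\frac{Z(x)^2}{Q(-x)}\,dx+|2Z(0)-Z|_*^2\le\Gamma+\big(4\sqrt\Gamma+\sqrt\Gamma\big)^2=26\,\Gamma,
\]
and $26\,\Gamma$ is at most the right side.
\end{proof}

\section*{Proof of Proposition \ref{P1}}

Put $v=1+n(1-\rho)$ and $c=nd\rho/v$. Then $c>-1$, $c$ increases strictly with $\rho$, and $c=nd$ at $\rho=1$. The covariance matrix of $X$ is $v(I_d+c\,e_0e_0^\T)$. Thus $\|X\|^2$ is distributed as $v(1+cT)\chi^2_d$ with independent factors, and the squared norm of the projection of $X$ onto $e_0^\perp$ is distributed as $v\chi^2_{d-1}$. By \eqref{stein},
\[
nv\,H(\Sigma_d(\rho))=d-3-(d-2)E(1+cT)^{-1}.
\]
The expectation decreases strictly in $c$, equals one at $c=0$, and tends to zero. Hence $c_d$ is well defined and $H$ has the sign of $c-c_d$. Solving $c=c_d$ gives the formula for $\rho^*$ and the criterion for $\rho^*<1$.

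Since $ET=1/d$, Jensen's inequality gives $(d-3)/(d-2)>(1+c_d/d)^{-1}$, that is, $d/c_d<d-3$. Let $T'\sim\mathrm{Beta}(3/2,(d-1)/2)$, which has mean $3/(d+2)$. Jensen's inequality also gives
\[
\frac1{d-2}=E\frac{c_dT}{1+c_dT}=\frac{c_d}d\,E\frac1{1+c_dT'}>\Big(\frac d{c_d}+\frac{3d}{d+2}\Big)^{-1}.
\]
So $d/c_d>d-5$, and \eqref{rhostar} follows. This also shows that $c_d<d$ for $d\ge6$. For $d=5$,
\[
E\frac1{1+4T}=\frac32\int_0^1\frac{1-x^2}{1+4x^2}\,dx=\frac{15}{16}\arctan2-\frac38<\frac23,
\]
because $\arctan2<1.11$. Hence $c_5<4$.\qed

\section*{Proof of Proposition \ref{P2}}

If $V\sim N_p(0,I_p+S)$ with $S$ positive semidefinite, the substitution $t=s/(1-s)$ gives
\begin{align*}
E\|V\|^{-2}&=\frac12\int_0^\infty\det\{I_p+t(I_p+S)\}^{-1/2}\,dt\\
&=\frac12\int_0^1(1-s)^{p/2-2}\det(I_p+sS)^{-1/2}\,ds .
\end{align*}
For the projection of $X$ onto $e_0^\perp$, this equals $\frac12\int w_\ell$. The Schur complement formula gives $\det(I_d+sn\Sigma)=q(s)\prod_i(1+\ell_is)$, so for $X$ itself it equals $\frac12\int w_\ell\,g$. Now \eqref{rep} follows from \eqref{stein}. The determinant formula also shows that $H$ is continuous on $\cS$.

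Because \eqref{block} is positive semidefinite, $b_i=0$ whenever $\ell_i=0$. Put $a_i=b_i^2/\ell_i$ if $\ell_i>0$ and $a_i=0$ otherwise. Positive semidefiniteness also gives $a_0=A-\sum_{i\ge1}a_i\ge0$. With $\ell_0=0$,
\[
q(s)=1+\sum_{i=0}^{d-1}\frac{a_is}{1+\ell_is},\qquad\sum_{i=0}^{d-1}a_i=A .
\]
Both \eqref{qbounds} and $q'\le A$ follow term by term.\qed

\section*{Proof of Theorem \ref{T1}}

\emph{Step 1: monotonicity.} Let $\Sigma_\epsilon=(1-\epsilon)\Sigma+\epsilon J$. Since $nJ=nd\,e_0e_0^\T$, passing from $\Sigma$ to $\Sigma_\epsilon$ replaces $\ell$ by $(1-\epsilon)\ell$ and $q(s)$ by $q((1-\epsilon)s)+\epsilon nds$. The integrand of \eqref{rep} has a bounded continuous derivative in $\epsilon$, so we may differentiate under the integral sign. Let a dot denote this derivative at $\epsilon=0$, and put
\[
F(s)=\sum_i\frac{\ell_is}{1+\ell_is}.
\]
As $\Sigma\ne J$, we have $B>0$, and so $0<F(s)\le Bs$. By Proposition \ref{P2} and \eqref{AB},
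\[
\dot w_\ell=\tfrac12w_\ell F,\qquad \dot q=s(nd-q')\ge Bs\ge F,\qquad \dot g=-\frac{g\,\dot q}{2q}.
\]
Using $1/q\ge g^2$, we find that the derivative of $w_\ell(\alpha_d-g)$ is at least
\[
\tfrac12w_\ell F\,(\alpha_d-g+g^3).
\]
This is positive, because $g-g^3\le2/(3\sqrt3)<4/9\le\alpha_d$ for $d\ge5$. Thus $H(\Sigma_\epsilon)$ has a positive derivative at $\epsilon=0$. Applying the same argument with $\Sigma_\epsilon$ in place of $\Sigma$ shows that the derivative is positive at every $\epsilon<1$. Proposition \ref{P1} gives $H(J)>0$, and (a) is proved.

\emph{Step 2: the extremal matrices.} Put $r(\Sigma)=\langle g\rangle_\ell$. By \eqref{rep}, $H(\Sigma)$ has the sign of $\alpha_d-r(\Sigma)$. Let $g^-$ and $g^+_\theta$ be the functions $g$ for the two rows of \eqref{extremal}. Both decrease strictly in $s$.

Take $\Sigma\in\cS_\rho$ with $\rho<1$. Order the $\ell_i$ so that $\ell_1$ is largest, and set $\theta=\ell_1/B$. By \eqref{qbounds}, $g^-\le g\le g^+_\theta$. Apply Lemma \ref{L1}(ii), merging all coordinates for $g^-$ and averaging $\ell_2,\dots,\ell_{d-1}$ for $g^+_\theta$. We obtain
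\begin{equation}\label{sandwich}
r(\Sigma^-(\rho))\le\langle g^-\rangle_\ell\le r(\Sigma)\le\langle g^+_\theta\rangle_\ell\le r(\Sigma^+(\rho,\theta)).
\end{equation}

\emph{Step 3: the roots.} Fix $\theta$. As $\rho$ increases, $A$ increases strictly and $B$ decreases. Hence $g^-(s)$ and $g^+_\theta(s)$ decrease strictly for every $s\in(0,1)$, and no coordinate of $\ell$ in \eqref{extremal} increases. By Lemma \ref{L1}(ii), both $r(\Sigma^-(\rho))$ and $r(\Sigma^+(\rho,\theta))$ decrease strictly in $\rho$.

At $\rho=-1/(d-1)$ we have $A=0$ and $g(s)=\sqrt{1-s}$. Comparison with $\ell=0$ gives
\[
r\ge\frac{\int_0^1(1-s)^{(d-4)/2}\,ds}{\int_0^1(1-s)^{(d-5)/2}\,ds}=\frac{d-3}{d-2}>\alpha_d .
\]
At $\rho=1$ both matrices equal $J$, and $r(J)<\alpha_d$. Each equation in \eqref{thresholds} therefore has exactly one root, which lies in $(-1/(d-1),1)$. The function $r(\Sigma^+(\rho,\theta))$ is jointly continuous and strictly monotone in $\rho$. So $\rho(\theta)$ is continuous, its maximum is attained at some $\theta^*$, and $\rho_+<1$.

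\emph{Step 4: proof of (b).} The case $\rho=1$ follows from $H(J)>0$, so let $\rho<1$. By \eqref{sandwich} and Step 3, $H<0$ throughout $\cS_\rho$ if $\rho<\rho_-$, and $H>0$ throughout $\cS_\rho$ if $\rho>\rho_+$. Conversely, $H(\Sigma^-(\rho))\ge0$ if $\rho\ge\rho_-$, and $H(\Sigma^+(\rho,\theta^*))\le0$ if $\rho\le\rho_+$. For $\rho_-<\rho<\rho_+$ both inequalities are strict. By continuity they survive mixing in a small proportion of $\Sigma_d(\rho)$, which produces positive definite members of $\cS_\rho$.

\emph{Step 5: order of the thresholds.} At $\rho=\rho^*$ we have $A,B>0$. The matrix $\Sigma_d(\rho^*)$ has $g=g^-$, all $\ell_i$ equal to $B/(d-1)$, and $r=\alpha_d$. Merging the coordinates gives $r(\Sigma^-(\rho^*))<\alpha_d$, so $\rho_-<\rho^*$. For $\theta=1/(d-1)$, the matrix $\Sigma^+(\rho^*,\theta)$ has the same $\ell$ as $\Sigma_d(\rho^*)$, and $g^+_\theta>g^-$. Hence $r(\Sigma^+(\rho^*,\theta))>\alpha_d$, and $\rho^*<\rho(\theta)\le\rho_+$.

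\emph{Step 6: proof of (c).} Equal row sums mean that $e_0$ is an eigenvector of $\Sigma$, so $b=0$ and $g=g^-$. If $\Sigma\ne\Sigma_d(\rho)$, the $\ell_i$ are not all equal. Averaging them gives
\[
\alpha_d-r(\Sigma)>\alpha_d-r(\Sigma_d(\rho))\ge0 .
\]
By the arithmetic--geometric mean inequality, averaging does not increase $\int w_\ell$. Since $H=(d-2)^2(2n)^{-1}(\alpha_d-r)\int w_\ell$, part (c) follows.\qed

\section*{Proof of Proposition \ref{P3}}

Let $Z_1,Z_2,\dots$ be the coordinates of $V-PV$. For $0\le u\le1$ put
\[
W_u=PV+\sqrt u\,(V-PV),\qquad \Psi(u)=E\|W_u\|^{-2},\qquad m(u)=E\|W_u\|^2 .
\]
Then $\|W_u\|^2=\|PV\|^2+u\sum_jZ_j^2$. We have $\|W_u\|^{-2}\le\|PV\|^{-2}$ and $\sum_jZ_j^2\|W_u\|^{-4}\le u^{-1}\|PV\|^{-2}$. By dominated convergence, $\Psi$ is continuous on $[0,1]$ and differentiable on $(0,1)$. Lemma \ref{L3}, applied to each pair $(Z_j,W_u)$, gives
\[
-\Psi'(u)=\sum_jE\frac{Z_j^2}{\|W_u\|^4}\ge\frac2k\,\Psi(u)\,\frac{m'(u)}{m(u)} .
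\]
Hence $\Psi\,m^{2/k}$ is nonincreasing. Comparing $u=0$ with $u=1$ proves the proposition.\qed

\section*{Proof of Theorem \ref{T2}}

\emph{Part (a).} Put $\epsilon=1/(d-2)\le1/3$ and $C=d/(d-1)=(1+2\epsilon)/(1+\epsilon)$. We first show that
\begin{equation}\label{elementary}
C(1-\epsilon)^k>1-(k-1)\epsilon\qquad\text{for all }k\ge4 .
\end{equation}
At $k=4$ the difference of the two sides is $(\epsilon^2+8\epsilon^3-7\epsilon^4+2\epsilon^5)/(1+\epsilon)>0$. Since $-\log(1-\epsilon)\le\epsilon/(1-\epsilon)$ and $C\le1+\epsilon$, its derivative in $k$ is at least $\epsilon\{1-C(1-\epsilon)^{k-1}\}>0$. This proves \eqref{elementary}.

Let $P$ project onto $e_0^\perp$. If $E\mu\mu^\T\in\cS_\rho$, then
\begin{equation}\label{ratio}
\frac{E\|PX\|^2}{E\|X\|^2}=\frac{d-1+B}{d+nd}=\frac{d-1}d\Big(1-\frac{n\rho}{n+1}\Big).
\end{equation}
By \eqref{elementary}, for $k\ge4$,
\begin{equation}\label{implication}
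\rho\ge\Big(1+\frac1n\Big)\frac{k-1}{d-2}\quad\Longrightarrow\quad\frac{E\|PX\|^2}{E\|X\|^2}<\Big(\frac{d-3}{d-2}\Big)^k .
\end{equation}
Take $k=K$. For such $\rho$, Proposition \ref{P3} gives $E\|X\|^{-2}<\alpha_dE\|PX\|^{-2}$, so $H>0$ throughout $\cS_\rho$ by \eqref{stein}. Part (a) follows from Theorem \ref{T1}(b), or from $\rho_+<1$ if the bound exceeds one.

\emph{Part (b).} Consider matrices in $\cS$, with $d\to\infty$, for which $A$ stays bounded,
\[
\ell_1/d\to n\theta,\qquad \ell_2=\dots=\ell_{d-1}\to n(1-\theta),\qquad d\{q(y/d)-1\}\to\kappa(y)
\]
for each $y>0$. Put $v=1+n(1-\theta)$, $\lambda=n\theta$ and $U=U_{v,\lambda}$. Then
\[
w_\ell(y/d)\to\exp(-vy/2)(1+\lambda y)^{-1/2},\qquad d\{1-g(y/d)\}\to\tfrac12\{y+\kappa(y)\}.
\]
For $d\ge10$ and $0<y<d$ we have $w_\ell(y/d)\le\exp(-y/4)$. Also $0\le1-g\le1-g^2\le(1+A)s$ by \eqref{qbounds}. Since $d(1-\alpha_d)\to2$, dominated convergence gives
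\begin{equation}\label{limit}
d\{\alpha_d-r(\Sigma)\}\to\tfrac12E\{U+\kappa(U)\}-2 .
\end{equation}

Fix $\gamma>-1$ and take $\rho=\gamma/d$, so that $A\to a=n(1+\gamma)$. For $\Sigma^-(\rho)$ we have $\theta=1$ and $\kappa(y)=ay$. By Lemma \ref{L2}, the limit \eqref{limit} is $\frac12(1+a)\{2-D(n^{-1/2})\}-2$, which has the sign of $\gamma-\gamma_-(n)$. As $\gamma_-(n)>-1$, Step 3 of the proof of Theorem \ref{T1} shows that $d\rho_-\to\gamma_-(n)$.

For $\Sigma^+(\rho,\theta_d)$ with $\theta_d\to\theta\in[0,1]$, we have $\kappa(y)=ay/(1+\lambda y)$. The limit \eqref{limit} then has the sign of $a-a^*(\theta)$, where
\[
a^*(\theta)=\frac{4-EU}{E\{U/(1+\lambda U)\}} .
\]
This function is continuous on $[0,1]$, and $a^*(0)=2n+1>0$. As $\theta$ ranges over $(0,1]$, $x=\sqrt{v/\lambda}$ ranges over $[n^{-1/2},\infty)$, and $\lambda=(n+1)/(1+x^2)$. Lemma \ref{L2} gives
\[
a^*(\theta)=\frac1{D(x)}\Big\{\frac{4(n+1)}{1+x^2}-\frac{2-D(x)}{x^2}\Big\},
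\]
and hence $\max_\theta a^*(\theta)=n\{1+\gamma_+(n)\}$.

If $-1<\gamma<\gamma_+(n)$, choose $\theta$ with $a^*(\theta)>a$. Then $H(\Sigma^+(\gamma/d,\theta))<0$, and so $d\rho_+>\gamma$, for all large $d$. Now let $\gamma>\gamma_+(n)$, and suppose that $d\rho_+\ge\gamma$ for infinitely many $d$. For these $d$ there are $\theta_d$ with $H(\Sigma^+(\gamma/d,\theta_d))\le0$. Along a subsequence on which $\theta_d$ converges, the limit \eqref{limit} is positive, a contradiction. Thus $d\rho_+\to\gamma_+(n)$.

Dropping the negative term inside the supremum in \eqref{constants} gives $\gamma_+(n)\le K(1+1/n)-1$. Fixing $x>0$ gives $\liminf_n\gamma_+(n)\ge4/\{(1+x^2)D(x)\}-1$. Hence $\gamma_+(n)\to K-1$.

\emph{Part (c).} By continuity, choose $\theta\in(0,1)$ with $a^*(\theta)>a=n(1+\gamma)$. Choose $\sigma\in\{-1,1\}^d$ with $(e_0^\T\sigma)^2\to(1+\gamma)/\theta$. This is possible because the available values of $e_0^\T\sigma$ are spaced $2/\sqrt d$ apart. The matrix
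\[
\Sigma^{(d)}=\theta\,\sigma\sigma^\T+(1-\theta)\frac d{d-1}(I_d-e_0e_0^\T)
\]
is positive semidefinite with unit diagonal. It has $A=n\theta(e_0^\T\sigma)^2\to a$, so $d\,\bar\rho(\Sigma^{(d)})\to\gamma$. Its other parameters are
\begin{gather*}
\ell_2=\dots=\ell_{d-1}=\frac{n(1-\theta)d}{d-1},\qquad \ell_1=\ell_2+n\theta d-A,\\
q(s)=1+As\,\frac{1+\ell_2s}{1+\ell_1s}.
\end{gather*}
Thus \eqref{limit} applies with $\kappa(y)=ay/(1+\lambda y)$, and the limit is negative.\qed

\section*{Proof of Theorem \ref{T3}}

Regard $V=P_0X$ as a random vector in $L_0^\perp$, and note that $P_1V=P_1X$. If $G_0$ is centered Gaussian, so is $V$. If $G_0$ is log-concave, then $V$ has a log-concave density, because marginals of log-concave functions are log-concave \citep{Prekopa}. Also $E\|P_iX\|^2=p_i+nE\|P_i\mu\|^2$. Proposition \ref{P3} and \eqref{criterion} therefore give
\[
(p_0-2)^2E\|P_0X\|^{-2}<(p_1-2)^2E\|P_1X\|^{-2}.
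\]
By \eqref{stein}, this proves the implications in (a) and (b). The last statement of (b) follows from \eqref{implication} with $k=52$.

Suppose that the implication in (a) holds with an absolute constant $k$. It then holds for all larger constants, so we may assume $k\ge1$. Take $L_0=\{0\}$ and let $L_1$ be spanned by $1_d$. If $\gamma>(k-1)(1+1/n)$, then \eqref{ratio} shows that \eqref{criterion} holds throughout $\cS_{\gamma/d}$ for all large $d$. Theorems \ref{T1}(b) and \ref{T2}(b) give $\gamma_+(n)\le(k-1)(1+1/n)$. Letting $n\to\infty$ yields $K\le k$.

For (c), let $G_0=(1-\epsilon)\delta_0+\epsilon N_d(0,\Sigma/\epsilon)$, where $\delta_0$ is the point mass at the origin. This distribution is centered with covariance $\Sigma$. By \eqref{stein}, the quantity $n\{R(\hat\mu_\PHB,\cdot)-R(\hat\mu_\HB,\cdot)\}$ equals $-1$ at $\delta_0$ and never exceeds $d-3$. At $G_0$ it is therefore at most $-1+\epsilon(d-2)$, which is negative for $0<\epsilon<1/(d-2)$.\qed

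\begin{thebibliography}{99}

\bibitem[Bock et~al.(1987)]{BDHP}
M.~E. Bock, P.~Diaconis, F.~W. Huffer and M.~D. Perlman.
Inequalities for linear combinations of gamma random variables.
\emph{Canadian Journal of Statistics}, 15:387--395, 1987.

\bibitem[Boyd(1959)]{Boyd}
A.~V. Boyd.
Inequalities for Mills' ratio.
\emph{Reports of Statistical Application Research, Union of Japanese Scientists and Engineers}, 6:44--46, 1959.

\bibitem[Cressie et~al.(1981)]{Cressie}
N.~Cressie, A.~S. Davis, J.~L. Folks and G.~E. Policello.
The moment-generating function and negative integer moments.
\emph{The American Statistician}, 35:148--150, 1981.

\bibitem[Efron and Morris(1973a)]{EM1}
B.~Efron and C.~Morris.
Stein's estimation rule and its competitors: an empirical Bayes approach.
\emph{Journal of the American Statistical Association}, 68:117--130, 1973a.

\bibitem[Efron and Morris(1973b)]{EM2}
B.~Efron and C.~Morris.
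Combining possibly related estimation problems.
\emph{Journal of the Royal Statistical Society, Series B}, 35:379--421, 1973b.

\bibitem[Fairall and Glinnan(2026)]{FG}
D.~Fairall and T.~Glinnan.
Quasi-Bayesian hierarchical models.
arXiv:2606.31930, 2026.

\bibitem[Gasull and Utzet(2013)]{GU}
A.~Gasull and F.~Utzet.
Approximating Mills ratio.
arXiv:1307.3433, 2013.

\bibitem[George(1986)]{George}
E.~I. George.
Minimax multiple shrinkage estimation.
\emph{Annals of Statistics}, 14:188--205, 1986.

\bibitem[Ghosh et~al.(2025)]{GBP}
P.~Ghosh, A.~Bhattacharya and D.~Pati.
On quantification of borrowing of information in hierarchical Bayesian models.
arXiv:2509.17301, 2025.

\bibitem[James and Stein(1961)]{JS}
W.~James and C.~Stein.
Estimation with quadratic loss.
In \emph{Proceedings of the Fourth Berkeley Symposium on Mathematical Statistics and Probability}, volume~1, pages 361--379, 1961.

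\bibitem[Kannan et~al.(1995)]{KLS}
R.~Kannan, L.~Lov\'asz and M.~Simonovits.
Isoperimetric problems for convex bodies and a localization lemma.
\emph{Discrete and Computational Geometry}, 13:541--559, 1995.

\bibitem[Lindley(1962)]{Lindley}
D.~V. Lindley.
Discussion of ``Confidence sets for the mean of a multivariate normal distribution'' by C.~Stein.
\emph{Journal of the Royal Statistical Society, Series B}, 24:285--287, 1962.

\bibitem[Maruyama et~al.(2022)]{MBG}
Y.~Maruyama, L.~D. Brown and E.~I. George.
Ensemble minimaxity of James--Stein estimators.
arXiv:2206.10856, 2022.

\bibitem[Morris and Lysy(2012)]{ML}
C.~N. Morris and M.~Lysy.
Shrinkage estimation in multilevel normal models.
\emph{Statistical Science}, 27:115--134, 2012.

\bibitem[Pr\'ekopa(1973)]{Prekopa}
A.~Pr\'ekopa.
On logarithmic concave measures and functions.
\emph{Acta Scientiarum Mathematicarum (Szeged)}, 34:335--343, 1973.

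\bibitem[Shaked and Wong(1997)]{SW}
M.~Shaked and T.~Wong.
Stochastic orders based on ratios of Laplace transforms.
\emph{Journal of Applied Probability}, 34:404--419, 1997.

\bibitem[Stein(1981)]{Stein}
C.~Stein.
Estimation of the mean of a multivariate normal distribution.
\emph{Annals of Statistics}, 9:1135--1151, 1981.

\end{thebibliography}

\end{document}
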